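# The Competitive Complexity Ratio Without Numerical Integration

Claude

*Autonomous unpublished manuscript*

*Abstract* — **Stine and Foster showed that for a normal mean with known variance, the best code has at most about 3.26863 times the regret of the best expert who confines the mean to an interval containing zero. Their proof solves for the best interval and then integrates numerically. We give a proof that needs neither step. The constant is the root of one elementary series, and five terms determine all of the quoted digits.**

## I. INTRODUCTION

The regret of a code is the amount by which its length exceeds that given by the best fitting model. When the model is normal with an unrestricted mean, every code has unbounded regret. Stine and Foster [8] therefore compare a code with experts, each of whom confines the mean to an interval containing zero. The competitive complexity ratio is the worst-case ratio of the regret of the code to that of the best expert. Their main theorem identifies the code that minimizes this ratio and gives the minimum as approximately 3.26863.

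Their proof, the only one we know, looks for a code whose regret is a fixed multiple of the best expert's regret. The work lies in finding the multiple. They solve for the endpoint of the best interval, which takes three cases and involves square roots. They then substitute this endpoint into a density and integrate numerically over an unbounded region.

We keep their code and replace this calculation. When the variable of integration is the distance from the sample mean to the best interval, there is no equation to solve for the endpoint, and only powers need to be integrated. The minimax ratio turns out to be the root $\rho>1$ of

$$
\sum_{j=0}^{\infty}\frac{(-\rho/4\pi)^j}{j!\,(1-2j)(\rho+2j-1)}=\frac12 . \tag{1}
$$

Section II gives the definitions and reduces the problem to one integral. Section III evaluates that integral and arrives at the theorem. A brief discussion follows. The proof uses only calculus, and references are given solely for credit.

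## II. CODES AND EXPERTS

Let $P_\mu(Y)$ be the density of $n$ independent $N(\mu,\sigma^2)$ observations, with $\sigma$ known. As in Theorem 1 of [8], code lengths are idealized real numbers. A *code* is thus a measurable function $q\ge0$ on $\mathbf R^n$ satisfying the Kraft inequality $\int q\le1$, and its regret is

$$
R(Y,q)=\ln\frac{P_{\bar Y}(Y)}{q(Y)} .
$$

We use natural logarithms, since the base cancels from a ratio of regrets.

The expert for an interval $A$ uses the normalized maximum likelihood code of Shtarkov [7] and Rissanen [5],

$$
q_A(Y)=\frac{\max_{\mu\in A}P_\mu(Y)}{C(A)},
$$

where $C(A)$ makes the integral equal to one. Let $\mathcal E_0$ consist of the intervals $[a,b]$ with $a\le0\le b$ and $a<b$. The best expert regret and the competitive complexity ratio of $q$ are

$$
R^*(Y)=\inf_{A\in\mathcal E_0}R(Y,q_A)
\qquad\text{and}\qquad
\sup_Y\frac{R(Y,q)}{R^*(Y)} .
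$$

We will see that $R^*$ vanishes only when $\bar Y=0$, and we omit these sequences from the supremum. The optimal code has zero regret on them, so requiring $R\le0$ there as well would not change the result.

Rescaling the data preserves $\mathcal E_0$ and all regrets. We therefore choose units in which $\sigma^2/n=1/(2\pi)$ and write $x=\bar Y$. Then $P_\mu(Y)=P_{\bar Y}(Y)e^{-\pi(x-\mu)^2}$, and under $P_0$ the sample mean has density $e^{-\pi x^2}$. Hence, for measurable $g\ge0$,

$$
\int P_{\bar Y}(Y)\,g(\bar Y)\,dY
=E_0\!\left[e^{\pi\bar Y^2}g(\bar Y)\right]
=\int_{\mathbf R} g(x)\,dx . \tag{2}
$$

Let $|A|$ be the length of $A$ and $d(x,A)$ its distance from $x$. By (2), $C(A)=\int e^{-\pi d(x,A)^2}dx=1+|A|$, so

$$
R(Y,q_A)=\ln(1+|A|)+\pi\,d(x,A)^2 .
$$

This formula appears in [8]. The integral for $C(A)$ is the one-dimensional case of Hadwiger's formula for the Wills functional [1], which Mourtada [3] connects to coding.

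Suppose $x\ge0$. The point $t$ of $A\in\mathcal E_0$ nearest to $x$ satisfies $0\le t\le|A|$, so the regret of $A$ is at least $\ln(1+t)+\pi(x-t)^2$. Conversely, for any $t\ge0$, the regret of $[-\delta,t]$ is at most this amount in the limit $\delta\downarrow0$. By symmetry, $R^*(Y)=r(|\bar Y|)$, where

$$
r(x)=\min_{t\ge0}\left\{\ln(1+t)+\frac{(x-t)^2}{2\varepsilon}\right\},
\qquad \varepsilon=\frac1{2\pi}. \tag{3}
$$

In particular, $r(0)=0$ and $r(x)>0$ for $x>0$.

We next apply Shtarkov's equalizer argument, as Stine and Foster do. The function

$$
q_\rho(Y)=P_{\bar Y}(Y)\,e^{-\rho R^*(Y)}
$$

has regret exactly $\rho R^*(Y)$. By (2), its integral is $2S(\rho)$, where

$$
S(\rho)=\int_0^\infty e^{-\rho r(x)}\,dx .
$$

Suppose that $S(\rho)=1/2$. Then $q_\rho$ is a code with ratio $\rho$. Any code $q$ with ratio at most $\rho$ satisfies $q\ge q_\rho$ wherever $\bar Y\ne0$. Since $\int q\le1=\int q_\rho$, the two agree almost everywhere, and so $q$ also has ratio $\rho$. Thus *a root of $S(\rho)=1/2$ is the minimax ratio, and $q_\rho$ attains it.* In particular, there is at most one root.

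## III. THE MINIMAX RATIO

We now evaluate $S(\rho)$ for $\rho>1$. The calculation is valid for any $0<\varepsilon<1$. Put $h=\rho\varepsilon/2$.

The expression in braces in (3) is convex in $t$, since its second derivative is $1/\varepsilon-(1+t)^{-2}>0$. Its first derivative is

$$
\frac1{1+t}-v,\qquad\text{where } v=\frac{x-t}{\varepsilon}.
$$

Rather than fix $x$ and solve for $t$, fix $v\in(0,1]$ and read off $x=t+\varepsilon v$. The choice $t=0$ makes the derivative nonnegative at the boundary, and the choice $t=1/v-1$ makes it zero. Each choice is therefore the minimizer for its own $x$. Since $e^{-\rho r(x)}=(1+t)^{-\rho}e^{-hv^2}$ at a minimizer,

$$
e^{-\rho r(x)}=
\begin{cases}
e^{-hv^2} & \text{at } x=\varepsilon v,\\[2pt]
v^\rho e^{-hv^2} & \text{at } x=1/v-1+\varepsilon v .
\end{cases}
$$

As $v$ runs over $(0,1]$, these two values of $x$ sweep monotonically over $(0,\varepsilon]$ and $[\varepsilon,\infty)$, with $|dx/dv|$ equal to $\varepsilon$ and $v^{-2}-\varepsilon$ respectively. Adding the two contributions gives

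$$
S(\rho)=\int_0^1\left[v^{\rho-2}+\varepsilon(1-v^\rho)\right]e^{-hv^2}\,dv .
$$

Write $e^{-hv^2}=\sum_j c_jv^{2j}$ with $c_j=(-h)^j/j!$. This series converges uniformly on $[0,1]$ and the bracket is integrable, so

$$
S(\rho)=\sum_{j\ge0}\frac{c_j}{\rho+2j-1}
+\sum_{j\ge0}\frac{\rho\varepsilon\,c_j}{(2j+1)(\rho+2j+1)} .
$$

Because $\rho\varepsilon c_j=-2(j+1)c_{j+1}$, a shift of index turns the second sum into the first with its $j$th term multiplied by $2j/(1-2j)$. The two sums combine to give

$$
S(\rho)=\sum_{j\ge0}\frac{(-h)^j}{j!\,(1-2j)(\rho+2j-1)} . \tag{4}
$$

Convergence is uniform on compact subsets of $\rho>1$, so $S$ is continuous there.

It remains to locate the root. Written out, (4) is

$$
S(\rho)=\frac1{\rho-1}+\frac{h}{\rho+1}-\frac{h^2}{6(\rho+3)}
+\frac{h^3}{30(\rho+5)}-\frac{h^4}{168(\rho+7)}+\Delta .
$$

When $h<1$, the terms after the first alternate in sign and decrease in size, so

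$$
0<\Delta<\frac{h^5}{1080(\rho+9)} . \tag{5}
$$

Table 1 lists the five terms at two values of $\rho$.

*Table 1: Terms of (4) with $h=\rho/4\pi$, rounded to eight places.*

| | $\rho=3.268625$ | $\rho=3.268630$ |
|---|---:|---:|
| $j=0$ | 0.44079564 | 0.44079466 |
| $j=1$ | 0.06093506 | 0.06093508 |
| $j=2$ | −0.00179882 | −0.00179882 |
| $j=3$ | 0.00007094 | 0.00007094 |
| $j=4$ | −0.00000265 | −0.00000265 |
| Sum | 0.50000017 | 0.49999921 |

In both columns $h<0.261$, so $0<\Delta<10^{-7}$. Rounding changes each sum by less than $3\times10^{-8}$. Hence

$$
S(3.268625)>\tfrac12>S(3.268630),
$$

and $S(\rho)=1/2$ has a root $\rho_0^*$ between these values. By Section II, this root is the minimax ratio.

To recognize the optimal code as that of [8], note that $q_{\rho_0^*}/P_0$ depends only on $\bar Y$. The code therefore keeps the normal conditional distribution of $Y$ given $\bar Y$. By (2), it gives the standardized mean $z=\sqrt n\,\bar Y/\sigma=\sqrt{2\pi}\,x$ the density

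$$
f^*(z)=\frac1{\sqrt{2\pi}}\,e^{-\rho_0^*\,r(|z|/\sqrt{2\pi})}.
$$

With the regret $R^*$ expressed in bits, this is their density $(1/\sqrt{2\pi})\,2^{-\rho_0^*R^*}$. We have now proved their theorem, with an exact equation for the constant.

**Theorem 1.** *In the normal location model with any sample size $n\ge1$, known variance, and idealized code lengths, the minimax ratio against the experts $\mathcal E_0$ is*

$$
\inf_q\,\sup_Y\frac{R(Y,q)}{R^*(Y)}=\rho_0^*\approx3.26863 .
$$

*Here $\rho_0^*$ is the unique root of (1) in $(1,\infty)$, and $3.268625<\rho_0^*<3.268630$. The code $q_{\rho_0^*}$ implied by $f^*$ attains this value, and every optimal code equals it almost everywhere.*

The same series handles the symmetric intervals $[-t,t]$, which Stine and Foster consider after their theorem. The best expert regret is now $\min_{t\ge0}\{\ln(1+2t)+\pi(|x|-t)^2\}$, which is $r(2|x|)$ with $\varepsilon=2/\pi$. The minimax ratio therefore solves $S(\rho)=1$ with $h=\rho/\pi$. The first five terms of (4) sum to 1.00007 at $\rho=2.259$ and to 0.99946 at $\rho=2.260$, and (5) gives $0<\Delta<2\times10^{-5}$. The symmetric ratio thus lies between 2.259 and 2.260. This corrects the value 2.2398 reported in [8] and has no effect on Theorem 1.

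## IV. DISCUSSION

Three points help to place the argument.

First, the simplification is in Section III. Section II is the reduction of [8] in more convenient units. In these units, the original route continues by finding the endpoint

$$
t(x)=\tfrac12\left(x-1+\sqrt{(x+1)^2-2/\pi}\right),\qquad x>\frac1{2\pi},
$$

and then numerically integrating $(1+t(x))^{-\rho}e^{-\rho\pi(x-t(x))^2}$ out to infinity. Certifying five decimals in that way requires bounds on the quadrature error and on a slowly decaying tail, which [8] does not report. Here the square root never appears, the integration is exact, and truncation is controlled by the first omitted term.

Second, the change of variable rests on a familiar idea. The function $r$ is the Moreau envelope of a logarithmic penalty, whose minimizer is studied in sparse estimation [4], [6]. Describing such a minimizer through its inverse map is standard there. Miyaguchi and Yamanishi [2] evaluate a similar integral for the penalty $\lambda|t|$, for which the minimizer is piecewise linear. Our contribution is to carry out the present integration through the inverse map and collapse the result to (4), a series we have not seen elsewhere.

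Finally, the series explains the size of the constant. If the chosen interval had to contain $\bar Y$, the best regret would be $\ln(1+|x|)$. Then $S(\rho)$ would be just its leading term $1/(\rho-1)$, and the minimax ratio would be exactly 3. The remaining terms measure what the experts gain by stopping short of the sample mean, and they account for the additional 0.26863.

## REFERENCES

[1] Hadwiger, H. (1975). Das Wills'sche Funktional. *Monatshefte für Mathematik*, **79**, 213–221.

[2] Miyaguchi, K. and K. Yamanishi (2018). Adaptive minimax regret against smooth logarithmic losses over high-dimensional $\ell_1$-balls via envelope complexity. arXiv:1810.03825.

[3] Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

[4] Prater-Bennette, A., L. Shen, and E. E. Tripp (2021). The proximity operator of the log-sum penalty. arXiv:2103.02681.

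[5] Rissanen, J. (1996). Fisher information and stochastic complexity. *IEEE Trans. on Information Theory*, **42**, 40–47.

[6] Selesnick, I. W. and I. Bayram (2013). Sparse signal estimation by maximally sparse convex optimization. arXiv:1302.5729.

[7] Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission*, **23**, 3–17.

[8] Stine, R. A. and D. P. Foster (2000). The competitive complexity ratio. *Conference on Information Sciences and Systems*, Princeton University.
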